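# Bounding the Number of Major Cycles for the Minimum Norm Point Problem over the Intersection of a Polytope and an Affine Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige, Liu and Zhang extended Wolfe's minimum-norm point algorithm to the intersection of $k$ hyperplanes with the convex hull of $m$ points in $\mathbf R^n$, and proved that it is finite. We keep its minor cycles and change the choice of entering points. Under our first rule it reaches the exact optimum within
$$(n+1)\bigl(1+(k+1)^{(3+\log_2(k+1))/2}\bigr)$$
major cycles from any corral of at most $k+1$ points, which is what its initialization supplies. No nondegeneracy is assumed. The bound is independent of $m$ and of the numerical data, and for fixed $k$ its order in $n$ is optimal. A bound polynomial in both $n$ and $k$ would prove the polynomial Hirsch conjecture. The rule takes polynomial time per cycle on rational data. It calls a convex quadratic programming solver, so it gives a short path rather than a faster solver.

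A second rule uses only linear programs with $k+1$ equations and quadratic programs with at most $k+1$ sign constraints. From the same initialization it converges at a rate depending only on $k$ and the diameter of the feasible set. For the original rule we prove a data-dependent rate under nondegeneracy.

## 1. Introduction

Wolfe's algorithm [16] finds the point of a polytope nearest to the origin by passing through a sequence of simplices called corrals. Fujishige, Sato and Zhan [7] adapted it to a polytope cut by one hyperplane. Fujishige, Liu and Zhang [6] treated the general problem

$$\textbf{(P)}\qquad \text{Minimize } \|x\| \quad\text{subject to } x\in \mathrm C(P)\cap V. \tag{1.1}$$

Here $\mathrm C(P)$ is the convex hull of a set $P$ of $m$ points in $\mathbf R^n$, and $V$ is the intersection of $k$ hyperplanes. Their main result [6, Theorems 3.13 and 4.16] is finite termination. The proof shows that no corral recurs, which bounds the number of major cycles only by the number of subsets of $P$ with at most $n+1$ elements.

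Most later work concerns $k=0$. De Loera, Haddock and Rademacher [2] found an exponential example for one insertion rule. Disser and Mosis [3] simulated the simplex method by Wolfe's algorithm and obtained an exponential lower bound for Wolfe's own rule. Convergence rates were proved in [1, 13], and a bound in terms of circuit imbalance for a related method in [5]. The best published data-independent bound that we know for methods of this kind is Gärtner's [8], which is subexponential and requires randomization.

Problem (P) itself is solvable in polynomial time for rational data [12], and linear programming has recently been shown to be strongly polynomial [14, 15]. These algorithms do not move through corrals and give no bound on the length of such a path.

We prove three bounds. Write $K=k+1$, let $x^*$ be the optimal solution and let $D$ be the diameter of $\mathrm C(P)\cap V$. All three apply to any corral that the initialization of [6] can produce.

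1. **Exact termination (Theorem 3.3).** A deterministic rule reaches $x^*$ within $(n+1)(1+K^{(3+\log_2K)/2})$ major cycles. The proof gives $4(n+1)$ for $k=1$ and $7(n+1)$ for $k=2$. From an arbitrary corral it gives $n^{O(\log n)}$.
2. **A dimension-free rate (Theorem 5.3).** For $0<\varepsilon\le D^2$, a rule using only the small subproblems mentioned in the abstract reaches $\|x\|^2-\|x^*\|^2\le\varepsilon$ within $O(K^{6+\log_2K}D^2/\varepsilon)$ major cycles. It also terminates at $x^*$.
3. **A rate for the unchanged algorithm (Theorem 5.4).** This bound assumes nondegeneracy and depends on the smallest positive weight in a basic feasible solution.

The first two results allow arbitrary degeneracy. The first rule solves (P) in order to plan its path, so it does not improve the time complexity of (P). We do not obtain a polynomial dependence on $k$, and Proposition 3.4 identifies the obstacle.

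The closest earlier result is the quasi-polynomial bound of Kalai and Kleitman [10] on the diameter of polyhedra, with Kalai's version for monotone paths [9]. Section 4 carries their halving argument, and Kalai's ranking of facets by optimal value, over to corrals. Used alone, it would give $n^{O(\log n)}$ even for $k=1$. The additional step, in Section 3, orders the points of the optimal corral so that none of the new points leaves once it has entered. The halving argument is then needed only for the at most $k+1$ initial points. The second rule uses the linear subproblem of Frank and Wolfe [4]. The rate analysis follows the pattern of [1], and the parameter in the third result comes from the simplex bound of Kitahara and Mizuno [11].

Section 2 contains definitions and basic lemmas. Section 3 gives the main algorithm and Section 4 its subprocedure. Section 5 proves the two rates, and Section 6 bounds the work needed to choose the entering points.

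## 2. Problem Description and Preliminaries

### 2.1. Corrals and Major Cycles

We write $(x,y)$ for the inner product and $\mathrm A(Q)$ for the affine hull of $Q$. We assume that (P) is feasible, and we allow $k=0$. Moving the origin to the minimum-norm point of $V$ changes $\|x\|^2$ on $V$ by a constant. We may therefore take
$$V=\{x\mid (a_j,x)=0\ (j=1,\dots,k)\}$$
with linearly independent $a_j$.

For $p\in P$ and $U\subseteq P$ define
$$b(p)=(1,(a_1,p),\dots,(a_k,p)),\qquad L(U)=\Bigl\{\mu\in\mathbf R^U \Bigm| \sum_{p\in U}\mu_p\,b(p)=\mathbf 0\Bigr\}.$$
Vectors indexed by a subset of $P$ are extended by zeros. If $U$ is affinely independent and $\mathrm A(U)$ meets $V$, then
$$\dim(\mathrm A(U)\cap V)=\dim L(U)=|U|-\operatorname{rank}b(U). \tag{2.1}$$

As in [6], a pair $(Q,x)$ is a *corral* if $Q\subseteq P$ is affinely independent, $x$ is the minimum-norm point of $\mathrm A(Q)\cap V$, and all weights (barycentric coordinates) of $x$ on $Q$ are positive. It is *nondegenerate* if $\operatorname{rank}b(Q)=k+1$. This is the condition under which the multipliers of [6] are unique.

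We call a corral *basic* if $L(Q)=\{\mathbf 0\}$. Basic corrals have at most $k+1$ points. Their weight vectors are exactly the vertices of
$$W=\Bigl\{w\in\mathbf R^P\Bigm| w\ge\mathbf 0,\ \sum_p w_p\,b(p)=(1,0,\dots,0)\Bigr\}. \tag{2.2}$$
The initialization of [6] runs Wolfe's algorithm on the projection of $P$ to $V^\perp$. It ends with affinely independent projected points, and hence with a basic corral.

A nonempty set $J\subseteq P-Q$ is an *entering set* for a corral $(Q,x)$ if the following conditions hold.

- (e.1) $Q\cup J$ is affinely independent.
- (e.2) $\dim(\mathrm A(Q\cup J)\cap V)=\dim(\mathrm A(Q)\cap V)+1$.
- (e.3) The minimum-norm point of $\mathrm A(Q\cup J)\cap V$ has positive weight on every point of $J$.

**Major cycle with entering set $J$**

**Step M.1:** Put $Q:=Q\cup J$.

**Step M.2:** Compute the minimum-norm point $y$ of $\mathrm A(Q)\cap V$. If all its weights are positive, put $x:=y$ and end the cycle.

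**Step M.3:** Take the largest $\theta\le1$ with $x+\theta(y-x)\in\mathrm C(Q)$, and replace $x$ by this point. Remove the points of weight zero from $Q$ and go to Step M.2.

(End)

Steps M.2 and M.3 are Steps 2 and 3 of [6]. An execution of Step M.3 is a *minor cycle*, and each assignment to $x$ is a *move*. Entering sets with several points take the place of Procedure Degenerate of [6], which also collects several points before moving.

**Lemma 2.1:** *An entering set has at most $k+1$ points, and exactly one at a nondegenerate corral. Each minor cycle removes at least one point, and each move from $u$ to $u'$ satisfies*
$$\|u-u'\|^2\le\|u\|^2-\|u'\|^2. \tag{2.3}$$
*The major cycle ends at a corral $(Q',x')$ with $Q'\subseteq Q\cup J$ and $\|x'\|<\|x\|$.*

(Proof) By (2.1) and (e.2), $|J|=1+\operatorname{rank}b(Q\cup J)-\operatorname{rank}b(Q)$. This gives the first assertion.

In Step M.3 some weight is zero at the new point. If $\theta<1$ this follows from the maximality of $\theta$, and if $\theta=1$ from the failed test in Step M.2. Hence the cycle ends, and it ends at a corral contained in $Q\cup J$.

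A move has the form $u'=u+\theta(y-u)$ with $0\le\theta\le1$ and $(y,u-y)=0$. Therefore
$$\|u\|^2-\|u'\|^2=(2\theta-\theta^2)\|u-y\|^2\ge\|u-u'\|^2.$$
In the first move, (e.3) gives $y\ne x$. Since $x$ has positive weights on $Q$ and $y$ has positive weights on $J$, we also have $\theta>0$. So the norm strictly decreases. □

### 2.2. Relaxed Problems

For disjoint sets $F,N\subseteq P$ define
$$X(F,N)=V\cap\Bigl\{\sum_{p\in F\cup N}w_p\,p\Bigm|\sum_{p\in F\cup N} w_p=1,\ w_p\ge0\ (p\in N)\Bigr\}.$$
Thus the weights on $F$ are free in sign. Let $\varphi(F,N)$ be the minimum of $\|x\|^2$ over this polyhedron, or $+\infty$ if it is empty. We write $N-p$ for $N-\{p\}$.

**Lemma 2.2:** *Let $(Q,x)$ be a corral with $Q\subseteq F\cup N$.*

*(a) We have $\varphi(F,N)\le\|x\|^2$.*

*(b) If $p\in N$ and $\|x\|^2<\varphi(F,N-p)$, then $p\in Q$.*

*(c) If $G\subseteq N$ and $\|x\|^2=\varphi(F\cup G,N-G)$, then $\|x\|^2=\varphi(F,N)$.*

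(Proof) Part (a) holds because $x\in X(F,N)$. If $p\notin Q$, then (a) applies to $(F,N-p)$, which proves (b). Part (c) follows from (a) and $X(F,N)\subseteq X(F\cup G,N-G)$. □

The next lemma is the only tool needed for degeneracy.

**Lemma 2.3:** *Let $(Q,x)$ be a corral with $F\subseteq Q\subseteq F\cup N$ and $\|x\|^2>\varphi(F,N)$. Then there is an entering set $J\subseteq N-Q$.*

(Proof) Put $\gamma(\mu)=\sum_p\mu_p(x,p)$. Since $x$ minimizes the norm on $\mathrm A(Q)\cap V$, the functional $\gamma$ vanishes on $L(Q)$. For $J\subseteq N-Q$ consider the system
$$\lambda\in L(Q\cup J),\qquad \lambda_p\ge0\ (p\in J),\qquad \gamma(\lambda)=-1. \tag{2.4}$$

Let $z$ be the minimum-norm point of $X(F,N)$. Then $(x,z-x)<0$. Subtracting the weights of $x$ from those of $z$ and scaling gives a solution of (2.4) for $J=N-Q$.

Choose an inclusion-minimal $J$ for which (2.4) has a solution $\lambda$. Then $J\neq\emptyset$, and $\lambda_p>0$ for all $p\in J$. We claim that
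$$\mu\in L(Q\cup J),\ \gamma(\mu)=0\quad\Longrightarrow\quad\mu\in L(Q). \tag{2.5}$$
Otherwise, after a change of sign, $\mu$ has a positive entry in $J$. Take the largest $t$ for which $\lambda-t\mu$ is nonnegative on $J$. This vector solves (2.4) for a proper subset of $J$, a contradiction.

An affine dependence $\mu$ of $Q\cup J$ lies in $L(Q\cup J)$ and has $\gamma(\mu)=0$. By (2.5) it is supported on $Q$, so it is zero. This proves (e.1). Also, (2.5) gives $L(Q\cup J)=L(Q)\oplus\mathbf R\lambda$, and (e.2) follows from (2.1).

Let $y$ be the minimum-norm point of $\mathrm A(Q\cup J)\cap V$. The norm decreases from $x$ in the direction $\sum_p\lambda_pp$, so $y\ne x$. The weights of $y$ minus those of $x$ have the form $\mu+t\lambda$ with $\mu\in L(Q)$. Applying $\gamma$ gives $t=(x,x-y)=\|x-y\|^2>0$. This proves (e.3). □

## 3. An Algorithm and Its Validity

### 3.1. An Algorithm

Define $T(0)=0$ and
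$$T(r)=T(\lfloor r/2\rfloor)+T(r-1)+1+T(\lfloor (r-1)/2\rfloor)\qquad(r\ge1). \tag{3.1}$$
Thus $T(1)=1$, $T(2)=3$ and $T(3)=6$.

The algorithm uses Procedure Descend$(F,N)$, which may be called at any corral with $F\subseteq Q\subseteq F\cup N$. Theorem 4.2 will show that the procedure inserts only points of $N$, performs at most $T(|N|)$ major cycles, and returns with
$$F\not\subseteq Q\qquad\text{or}\qquad\|x\|^2=\varphi(F,N). \tag{3.2}$$

**Algorithm A**

**Input:** An instance of (P) and a corral $(Q_0,x_0)$.

**Output:** A corral $(Q,x)$ with $x=x^*$.

**Step 0:** Find $S\subseteq P-Q_0$ with $x^*\in\mathrm C(Q_0\cup S)$ and $s:=|S|\le n+1$. Such a set exists by Carathéodory's theorem.

**Step 1:** Put $S_s:=S$. For $j=s,s-1,\dots,1$, choose $p_j\in S_j$ minimizing $\varphi(\emptyset,(Q_0\cup S_j)-p)$ over $p\in S_j$, and put $S_{j-1}:=S_j-p_j$. Write $\varphi_j=\varphi(\emptyset,Q_0\cup S_j)$ for $0\le j\le s$.

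**Step 2:** Put $(Q,x):=(Q_0,x_0)$. For $j=1,\dots,s$ carry out *stage* $j$ as follows. If $\varphi_j=\varphi_{j-1}$, do nothing. Otherwise perform one major cycle with an entering set contained in $Q_0\cup S_j$, and then call Descend$(S_j,Q_0)$.

(End)

### 3.2. Validity of the Algorithm

We have $\|x_0\|^2=\varphi_0\ge\varphi_1\ge\dots\ge\varphi_s=\|x^*\|^2$. The order chosen in Step 1 has the following effect.

**Lemma 3.1:** *If a corral $(Q,x)$ satisfies $Q\subseteq Q_0\cup S_j$ and $\|x\|^2<\varphi_{j-1}$, then $S_j\subseteq Q$.*

(Proof) By the choice of $p_j$, every $p\in S_j$ satisfies
$$\varphi(\emptyset,(Q_0\cup S_j)-p)\ge\varphi_{j-1}>\|x\|^2.$$
Apply Lemma 2.2(b). □

**Lemma 3.2:** *Stage $j$ is well defined and has at most $1+T(|Q_0|)$ major cycles. It ends with $Q\subseteq Q_0\cup S_j$ and $\|x\|^2=\varphi_j$.*

(Proof) The last assertion holds initially with $j=0$. Assume it for $j-1$. If $\varphi_j=\varphi_{j-1}$, there is nothing to prove.

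Otherwise Lemma 2.3, with $F=\emptyset$ and $N=Q_0\cup S_j$, provides the entering set. After this major cycle $\|x\|^2<\varphi_{j-1}$. By Lemma 3.1 we have $S_j\subseteq Q\subseteq S_j\cup Q_0$, so Descend$(S_j,Q_0)$ may be called.

The call performs at most $T(|Q_0|)$ major cycles. Throughout it $Q\subseteq Q_0\cup S_j$, and the norm does not increase. Lemma 3.1 therefore excludes the first alternative in (3.2). Hence the call returns with $\|x\|^2=\varphi(S_j,Q_0)$, and Lemma 2.2(c) gives $\|x\|^2=\varphi_j$. □

**Theorem 3.3:** *For every feasible instance of* (P) *and every initial corral with $q$ points, Algorithm A reaches $x^*$ in at most*
$$(n+1)(1+T(q))\le(n+1)\bigl(1+q^{(3+\log_2q)/2}\bigr) \tag{3.3}$$
*major cycles. From a basic corral this holds with $q=k+1$. The number of minor cycles is at most $q$ plus $k+1$ times the number of major cycles.*

(Proof) By Lemma 3.2 the final point is feasible and has norm $\|x^*\|$, so it equals $x^*$. Summing over the $s\le n+1$ stages gives the left side of (3.3). The inequality, and the monotonicity in $q$, follow from Lemma 4.1 below. By Lemma 2.1, each major cycle inserts at most $k+1$ points and each minor cycle removes at least one. □

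The initialization can be guided in the same way. It is an instance in dimension $k$ with no hyperplanes and $q=1$, so $2(k+1)$ major cycles suffice for it.

### 3.3. Limits of Further Improvement

**Proposition 3.4:**

*(a) For $0\le k\le n$ there is an instance in which every sequence of major cycles from a basic corral to $x^*$ has length at least $n-k$.*

*(b) Suppose that in every instance, $x^*$ can be reached from every basic corral in at most $B(n,k)$ major cycles. Then every polytope of dimension $d\ge1$ with $f$ facets has diameter at most $B(f-d,f-d-1)$.*

(Proof) (a) Let $P$ be the vertex set of an $n$-simplex with the origin in its interior. The final corral must be $(P,\mathbf 0)$. So $\dim(\mathrm A(Q)\cap V)$ has to grow from $0$ to $n-k$. By (e.2), a major cycle raises it by at most one.

(b) Put $k=f-d-1$. Since the polytope is bounded, its facet inequalities can be scaled so that their slacks sum to one. The slack vectors then form an affine copy
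$$W=\Bigl\{w\in\mathbf R^f\Bigm|w\ge\mathbf 0,\ \sum_i w_i=1,\ \sum_i w_iu_i=\mathbf 0\Bigr\}$$
of the polytope, for suitable $u_i\in\mathbf R^k$.

Given a target vertex, choose distinct positive numbers $c_i$ such that this vertex is the unique minimizer of $\sum_i c_iw_i$ on $W$. Let $P$ consist of the points $(c_i,u_i)\in\mathbf R^{k+1}$, and let $V$ be the first coordinate axis.

Every corral has $x\ne\mathbf 0$, so $\mathrm A(Q)\cap V$ is a point and not the whole axis. Hence all corrals are basic, and they correspond to the vertices of $W$. By (2.1) and (e.2), consecutive corrals lie in a face of $W$ of dimension at most one. Each major cycle thus traverses one edge, and the last one ends at the target vertex. □

## 4. The Subprocedure

### 4.1. A Recurrence

**Lemma 4.1:** *The function $T$ is increasing, and $T(r)\le r^{(3+\log_2r)/2}$ for $r\ge1$.*

(Proof) By (3.1), $T(r)\ge T(r-1)+1$. So $T$ is increasing and $T(r)\ge r$. Let $r\ge2$ and put $M=T(\lfloor r/2\rfloor)$. Summing the differences in (3.1) gives
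$$T(r)=r+\sum_{j=2}^{r}T(\lfloor j/2\rfloor)+\sum_{j=2}^{r-1}T(\lfloor j/2\rfloor)\le r+(2r-3)M\le 2rM,$$
because $3M\ge3\lfloor r/2\rfloor\ge r$.

The function $g(t)=t^{(3+\log_2t)/2}$ is increasing for $t\ge1$. It satisfies $g(1)=1$ and $g(t)=2t\,g(t/2)$. The bound follows by induction. □

### 4.2. Procedure Descend and Its Validity

The procedure ranks the points of $N$ by the best value attainable without them. It first reaches a corral that omits a point from the better half, and then optimizes without that point. After one more major cycle, no point of the worse half can be absent again.

**Procedure Descend$(F,N)$**

**Input:** Disjoint sets $F,N\subseteq P$ and a current corral $(Q,x)$ with $F\subseteq Q\subseteq F\cup N$.

Before each of the following steps, test (3.2) for this pair $(F,N)$ and return if it holds.

**Step D.1:** Compute $\psi(p)=\varphi(F,N-p)$ for all $p\in N$. Let $G$ consist of $\lceil|N|/2\rceil$ points with the smallest values of $\psi$.

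**Step D.2:** If $G\subseteq Q$, call Descend$(F\cup G,\,N-G)$.

**Step D.3:** Choose $g\in G-Q$ and call Descend$(F,\,N-g)$.

**Step D.4:** Perform one major cycle with an entering set contained in $N$.

**Step D.5:** Put $H:=(N-G)\cup\{g\}$, call Descend$(F\cup H,\,G-g)$, and return.

(End)

**Theorem 4.2:** *Descend$(F,N)$ is well defined and inserts only points of $N$. It performs at most $T(|N|)$ major cycles and returns with (3.2) satisfied.*

(Proof) We use induction on $r=|N|$. If $r=0$, then $Q=F$ and $X(F,\emptyset)=\mathrm A(Q)\cap V$, so (3.2) holds at once.

Let $r\ge1$. The second argument of each recursive call is a proper subset of $N$. Hence only points of $N$ are inserted, and $Q\subseteq F\cup N$ throughout. Whenever the procedure goes on to a further step, (3.2) has failed, that is,
$$F\subseteq Q\qquad\text{and}\qquad\|x\|^2>\varphi(F,N). \tag{4.1}$$

The call in Step D.2, if made, satisfies its input condition. It returns with $F\cup G\not\subseteq Q$ or with $\|x\|^2=\varphi(F\cup G,N-G)$. In the latter case (3.2) holds by Lemma 2.2(c). So if Step D.3 is reached, then $G\not\subseteq Q$, whether or not the call was made. Thus $g$ exists, and the call in Step D.3 satisfies its input condition.

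If Step D.4 is reached, then $F\subseteq Q$, so the preceding call has returned with $\|x\|^2=\psi(g)$. An entering set exists by (4.1) and Lemma 2.3. From this major cycle on we have
$$\|x\|^2<\psi(g)\le\psi(p)\qquad(p\in H).$$
By Lemma 2.2(b), the new corral and all later corrals of the present call contain $H$.

In particular, if Step D.5 is reached, its call satisfies the input condition. It returns with $F\cup H\not\subseteq Q$ or with $\|x\|^2=\varphi(F\cup H,N-H)$. In the first case $F\not\subseteq Q$, since $H\subseteq Q$. In the second case Lemma 2.2(c) applies. Either way (3.2) holds.

The second arguments of the three calls have sizes $\lfloor r/2\rfloor$, $r-1$ and $\lfloor(r-1)/2\rfloor$. Adding the single cycle of Step D.4 gives (3.1). □

## 5. Rates of Convergence

The rules in this section do not compute $x^*$ in advance.

### 5.1. A Counting Lemma

Let $x_0,\dots,x_\tau$ be the points of some corrals visited in this order, where $\tau\ge1$. Put $h_t=\|x_t\|^2-\|x^*\|^2$, and let $M_t$ be the number of moves between $x_t$ and $x_{t+1}$.

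**Lemma 5.1:** *Let $0<\beta<1$. Suppose that $h_\tau>\varepsilon>0$, that $\sum_{t<\tau}M_t\le M\tau$, and that every $t<\tau$ satisfies*
$$h_{t+1}\le(1-\beta)h_t\qquad\text{or}\qquad\beta h_t\le2D\|x_{t+1}-x_t\|. \tag{5.1}$$
*Then*
$$\tau\le\frac2\beta\ln\frac{h_0}\varepsilon+\frac{16MD^2}{\beta^2\var\varepsilon}. \tag{5.2}$$

(Proof) At most $\tau/2$ indices have $M_t>2M$. At most $\beta^{-1}\ln(h_0/\varepsilon)$ indices satisfy the first alternative in (5.1). For any other index, (2.3) and the Cauchy–Schwarz inequality give
$$\beta^2h_t^2\le4D^2\|x_{t+1}-x_t\|^2\le8MD^2(h_t-h_{t+1}).$$
Hence $1/h_{t+1}-1/h_t\ge\beta^2/(8MD^2)$. Since $1/h_t$ is nondecreasing and stays below $1/\varepsilon$, there are at most $8MD^2/(\beta^2\varepsilon)$ such indices. Adding the three counts gives $\tau/2\le\beta^{-1}\ln(h_0/\varepsilon)+8MD^2/(\beta^2\varepsilon)$, as required. □

### 5.2. A Rule with Small Subproblems

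**Algorithm B**

**Input:** An instance of (P) and a basic corral $(Q,x)$.

**Output:** A corral with $x=x^*$.

**Step 1:** Find a vertex $w$ of the polytope $W$ of (2.2) that minimizes $\sum_pw_p(x,p)$. Let $S$ be its support and put $v=\sum_pw_pp$. If $(x,v-x)\ge0$, stop.

**Step 2:** Put $F:=Q-S$ and call Descend$(F,S)$. If it returns with $F\not\subseteq Q$, repeat Step 2. Otherwise go to Step 1.

(End)

A *phase* is one execution of Step 1 together with the ensuing executions of Step 2. Suppose phase $t=0,1,\dots$ starts at $(Q_t,x_t)$ and selects $S_t$ and $v_t$. Note that $|S_t|\le K=k+1$.

**Lemma 5.2:** *Every phase is finite, and $(x_{t+1},v_t-x_{t+1})\ge0$. The first $\tau\ge1$ phases contain at most $3KT(K)\tau$ major cycles and at most $9K^2T(K)\tau$ moves.*

(Proof) Let $d_t$ be the number of points of $Q_t-S_t$ removed in phase $t$. These points are not reinserted during the phase, and every repetition of Step 2 is caused by such a removal. So there are at most $1+d_t$ calls, and at most $(1+d_t)T(K)$ major cycles.

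After the last call, $x_{t+1}$ is the minimum-norm point of the convex set $X(F,S_t)$. This set contains $v_t$, which proves the inequality.

We have $|Q_{t+1}|\le|Q_t|-d_t+K$ and $|Q_0|\le K$. Therefore
$$\sum_{t<\tau}(1+d_t)\le\tau+K(\tau+1)\le3K\tau,$$
which bounds the number of major cycles.

A major cycle has one more move than it has minor cycles, and it removes at most $K$ points of $S_t$. Hence
$$M_t\le(K+1)(1+d_t)T(K)+d_t\le3KT(K)(1+d_t).$$
Summing over $t$ bounds the number of moves. □

**Theorem 5.3:** *For every feasible instance and every basic initial corral, Algorithm B terminates at $x^*$. For $0<\varepsilon\le D^2$, it reaches $\|x\|^2-\|x^*\|^2\le\varepsilon$ within*
$$O\bigl(K^3T(K)^2D^2/\varepsilon\bigr)=O\bigl(K^{6+\log_2K}D^2/\varepsilon\bigr)$$
*major cycles. The implied constant is absolute.*

(Proof) The test in Step 1 is the first-order optimality condition for (P). If it fails, Lemma 5.2 shows that $x_{t+1}\ne x_t$, so the norm decreases. Since there are finitely many corrals, the algorithm terminates at $x^*$.

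By convexity, Lemma 5.2 and $(x_t,v_t-x^*)\le0$, we have
$$
\begin{aligned}
h_{t+1}&\le2(x_{t+1},x_{t+1}-x^*)\le2(x_{t+1},v_t-x^*)\\
&\le2(x_{t+1}-x_t,v_t-x^*)\le2D\|x_{t+1}-x_t\|.
\end{aligned}
$$
Thus $h_1\le2D^2$, and (5.1) holds with $\beta=1/2$.

Suppose that $h_{\tau+1}>\varepsilon$ with $\tau\ge1$. By Lemma 5.2, Lemma 5.1 applies to $x_1,\dots,x_{\tau+1}$ with $M=18K^2T(K)$. It gives
$$\tau\le4\ln(2D^2/\varepsilon)+1152K^2T(K)D^2/\varepsilon.$$
So $O(K^2T(K)D^2/\varepsilon)$ phases suffice. Lemmas 5.2 and 4.1 convert this into the stated number of major cycles. □

### 5.3. The Original Rule

At a nondegenerate corral that is not optimal, there is a unique $c\in x+V^\perp$ with $(c,p)=\|x\|^2$ for all $p\in Q$. The rule of [6] inserts a point $\bar p\in P$ that minimizes $(c,p)$, and $\{\bar p\}$ is an entering set [6, Lemmas 3.1–3.6]. Let $\delta$ be the smallest positive coordinate of any vertex of the polytope $W$ of (2.2).

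**Theorem 5.4:** *Start the algorithm of* [6] *at a basic corral, and suppose that every non-optimal corral it meets is nondegenerate. If $h_\tau>\varepsilon>0$ after $\tau\ge1$ major cycles, then*
$$\tau\le\frac4\delta\ln\frac{h_0}\varepsilon+\frac{128D^2}{\delta^2\varepsilon}.$$

(Proof) Consider the major cycle from $(Q_t,x_t)$ to $(Q_{t+1},x_{t+1})$, and put $\rho=\|x_t\|^2-(c,\bar p)$. Since $(x_t,x^*)=(c,x^*)\ge(c,\bar p)$, we have
$$\rho\ge(x_t,x_t-x^*)\ge h_t/2.$$

The norm strictly decreases, so $Q_{t+1}\not\subseteq Q_t$, that is, $\bar p\in Q_{t+1}$. Hence $W$ has a vertex $w$ supported on $Q_{t+1}$ with $w_{\bar p}>0$, and so $w_{\bar p}\ge\delta$. The point $u=\sum_pw_pp$ satisfies $(x_t,x_t-u)=w_{\bar p}\rho$ and $(x_{t+1},u-x_{t+1})=0$. Consequently
$$
\begin{aligned}
\delta h_t/2&\le(x_t-x_{t+1},x_t-u)+(x_{t+1},x_t-x_{t+1})\\
&\le D\|x_t-x_{t+1}\|+(h_t-h_{t+1})/2.
\end{aligned}
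$$
This implies (5.1) with $\beta=\delta/2$.

Each major cycle inserts one point, and $|Q_\tau|\ge k+1\ge|Q_0|$ by nondegeneracy. So there are at most $\tau$ minor cycles and at most $2\tau$ moves. Apply Lemma 5.1 with $M=2$. □

## 6. Solving the Subproblems

It remains to bound the work between major cycles.

**Lemma 6.1:** *Descend$(F,N)$ evaluates $\varphi$ only $O((|N|+1)^2)$ times between consecutive major cycles. The same holds before the first and after the last.*

(Proof) The recursion has depth at most $|N|+1$. A call for which (3.2) fails on entry cannot return until a major cycle has occurred. So in a period without major cycles, the calls of this kind that are opened are nested, and so are those that are closed. There are $O(|N|+1)$ of them. Each makes $O(|N|+1)$ evaluations itself and at most three recursive calls. Every other call returns after at most one evaluation. □

**Theorem 6.2:** *For rational data, Algorithms A and B choose each entering set in time polynomial in the input length. For real data and fixed $k$, Algorithm B chooses each entering set with a number of arithmetic operations and comparisons polynomial in $m$ and $n$.*

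(Proof) A convex quadratic program with rational data can be solved exactly in polynomial time [12]. This covers Step 0 of Algorithm A and every evaluation of $\varphi$. These programs are built from subsets of the input, so their encoding lengths do not grow. The current point $x$ is determined from $Q$ by a linear system, so it also has polynomial encoding length.

Step 1 of Algorithm A needs $O(n^2)$ evaluations, and Lemma 6.1 covers the calls of Descend. Algorithm B performs a major cycle in every phase that does not stop. A minimal set $J$ in Lemma 2.3 is found by trying to discard each candidate point once, which takes at most $m$ feasibility tests of (2.4). This proves the first assertion.

Over the reals, a linear program can be solved with a number of arithmetic operations and comparisons polynomial in its dimensions ([15]; [14, Theorem 1]). This covers (2.4) and Step 1 of Algorithm B, where an optimal solution is reduced to a vertex by elimination.

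Algorithm B needs $\varphi(F,N)$ only when $|N|\le k+1$ and $F\subseteq Q$, so $F$ is affinely independent. Take optimal weights whose support $N'$ within $N$ is minimal. Then $F\cup N'$ is affinely independent, since a dependence could be used to cancel a weight in $N'$. The optimal point is therefore the minimum-norm point of $\mathrm A(F\cup N')\cap V$. Trying all $N'\subseteq N$, and keeping the best candidate with nonnegative weights on $N'$, requires at most $2^{k+1}$ linear systems. □
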